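# Overflow Thresholds of Variable-Length Codes with Two Conditional Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each codeword of a prefix code is charged two conditional costs, such as energy and length, and overflows when either cost passes its threshold. The symbol costs after each history come from a fixed compact set of positive cost tables and are known to the code designer. We determine the worst-case thresholds over all such cost functions. For *general* sources, the first-order threshold has the same form as for one cost. The second-order region contains a new term, which solves $-\psi\psi''=D$ for an explicit function $D$. This term is nonzero exactly when $\{D>0\}$ has positive Lebesgue measure, which can happen even under constant conditional cost capacity. For finite sets of tables, and i.i.d. sources whose self-information has positive variance and a finite third moment, we determine the third-order region on the scale $n^{1/3}$.

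## I. Introduction

When code symbols have unequal costs, a variable-length code is judged by the cost of its codewords. Krause [2] found the optimal average cost for i.i.d. sources, and Han and Uchida [3] found it for general sources. Uchida and Han [4] studied the exponent of the probability that the cost exceeds a threshold.

Nomura and Matsushima [1] (see also [5]) allowed this overflow probability to be a constant $\varepsilon$. In their model the cost of a symbol is bounded and may depend on all preceding symbols, provided that the *conditional cost capacity* $\alpha$ is the same after every history. For an i.i.d. source with entropy $H$ and self-information variance $\sigma^2$, their optimal threshold is $S_n+o(\sqrt n)$, where
$$S_n=\frac{nH+\sqrt n\,\sigma\,\Phi^{-1}(1-\varepsilon)}{\alpha}\tag{1}$$
and $\Phi$ is the standard normal distribution function. Thus memory in the cost function has no effect to this order.

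A codeword that consumes energy also occupies space. In this paper, we ask whether memory in the cost is still harmless when one codeword must respect *two* budgets. It is not, and we compute the worst-case loss. For i.i.d. sources under the moment conditions stated below, with a common threshold for both costs, the results are as follows.

1. The worst-case threshold exceeds (1) by $\sqrt{nH/\alpha}\,\max\psi+o(\sqrt n)$. Theorem 5.1 gives the whole second-order region for general sources.
2. There is no second-order loss if the costs depend only on the position in the codeword (Theorem 5.2). There can be one when the first cost is of the type in [1] and the second is the length (Corollary 5.2).
3. With finitely many cost tables, $\psi=0$, and the excess is $(nH/\alpha)^{1/3}\max\theta+o(n^{1/3})$ for a piecewise linear function $\theta$ (Theorem 6.1). Two binary tables suffice for $\theta\ne0$.

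Each converse uses one fixed cost function and holds along infinitely many block lengths.

Length and cost have been constrained together for memoryless and finite-state costs [7], [8]. The closest result is that of Lenz, Melczer, Rashtchian and Siegel [8], who count strings of given length and bounded integer cost on a finite graph. Their correction to the exponential growth is at most polynomial, so it is logarithmic on the scale of thresholds. The third-order term for length alone is also logarithmic [6]. To our knowledge, two costs with unrestricted memory have not been treated.

Our proofs regard the cost function as an opponent's strategy, and they draw on ideas from games. The equation $-\psi\psi''=1$ appears in Mertens and Zamir [11], and our conjugate potentials follow the idea of De Meyer's duality [12]. Sandomirskiy [13] gave conditions for bounded and for square-root values in such games. Vector balancing games [14] also have limits described by differential equations [15], [16]. Here the encoder needs exponentially many good plays, and this requirement produces the cube-root term. Its constant has the form known from confined branching random walks [17].

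## II. Preliminaries

### A. Variable-length codes with two costs for general sources

A general source $\mathbf X=\{X^n\}_{n\ge1}$ is any sequence of random variables $X^n\in\mathcal X^n$, with $\mathcal X$ countable. Logarithms are natural, and $\imath_n=-\ln P_{X^n}(X^n)$. A code $\varphi_n$ maps $\mathcal X^n$ injectively onto a prefix-free set of strings over $\mathcal U=\{1,\dots,K\}$, where $K\ge2$.

For $x\in\mathbb R^2$ and $\lambda\in[0,1]$, write $\langle\lambda,x\rangle=\lambda x_1+(1-\lambda)x_2$. Vector inequalities are componentwise, and a scalar $S$ used as a vector means $(S,S)$.

A *cost table* is a map $A=(A_1,A_2):\mathcal U\to(0,\infty)^2$. Fix a nonempty compact set $\mathcal A$ of tables, with entries in $[c_{\min},c_{\max}]$, $c_{\min}>0$. A *conditional cost function* $c$ assigns a table $c(\cdot|w)\in\mathcal A$ to every string $w$, and
$$c(u^l)=\sum_{i=1}^l c(u_i|u^{i-1})\in\mathbb R^2 .$$
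Let $\mathcal C$ be the class of these functions. The code may depend on $c$, but $c$ does not depend on $n$.

The *capacity* $\alpha(A)$ is the unique positive root $\beta$ of
$$\min_{0\le\lambda\le1}\sum_u e^{-\beta\langle\lambda,A(u)\rangle}=1 .$$
It is continuous in $A$. When $A_1=A_2$, it is the conditional cost capacity of [1], up to the base of the logarithm. Put $\alpha=\min_{A\in\mathcal A}\alpha(A)$. The analogue of the assumption in [1] is that all tables have capacity $\alpha$. We allow this but do not require it.

With $d(u)=A_1(u)-A_2(u)$ and $Q(u)=e^{-\alpha\langle\lambda,A(u)\rangle}$, define
$$Z_A(\lambda)=\sum_uQ(u),\qquad V_A(\lambda)=\sum_uQ(u)d(u)^2,\qquad \mu_A(\lambda)=\min_{j}\sum_uQ(u)A_j(u).$$
Then $Z_A\ge1$ and $Z_A''=\alpha^2V_A$. We call $\lambda$ a *weight* of $A$ if $Z_A(\lambda)=1$. A table has a weight exactly when its capacity is $\alpha$. At a weight $\lambda\in(0,1)$ we have $Z_A'(\lambda)=0$, so $Q$ is a probability distribution with
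$$\mathbb E_Qd=0,\qquad \mathbb E_QA_1=\mu_A(\lambda),\qquad \mathbb E_Qd^2=V_A(\lambda).\tag{2}$$

Let $\Lambda$ be the nonempty compact set of all weights, and let $J=[\lambda_-,\lambda_+]$ be its convex hull. Define
$$D(\lambda)=\max\left\{\frac{V_A(\lambda)}{\mu_A(\lambda)}:A\in\mathcal A,\ Z_A(\lambda)=1\right\}\tag{3}$$
on $\Lambda$, and $D=0$ elsewhere. By compactness, $D$ is bounded and upper semicontinuous.

### B. Overflow probability of two codeword costs

**Definition 2.1.** The overflow probability at $\eta\in\mathbb R^2$ is
$$\varepsilon_n(\varphi_n,\eta)=\Pr\{c_1(\varphi_n(X^n))>\eta_1\ \text{ or }\ c_2(\varphi_n(X^n))>\eta_2\}.$$

We give both thresholds the same first-order term. Any other positive ratio reduces to this case by a change of units.

**Definition 2.2.** Let $0\le\varepsilon<1$. A number $R>0$ is *$\varepsilon$-achievable* for $c$ if some codes satisfy $\limsup_n\varepsilon_n(\varphi_n,nR)\le\varepsilon$. The infimum of these numbers is $R_c(\varepsilon|\mathbf X)$.

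**Definition 2.3.** Let $a>0$. A pair $L\in\mathbb R^2$ is *$(\varepsilon,a)$-achievable* for $c$ if some codes satisfy $\limsup_n\varepsilon_n(\varphi_n,na+\sqrt nL)\le\varepsilon$. The closure of the set of these pairs is $\mathcal L_c(\varepsilon,a|\mathbf X)$, and
$$\mathcal L(\varepsilon,a|\mathbf X)=\bigcap_{c\in\mathcal C}\mathcal L_c(\varepsilon,a|\mathbf X).$$

## III. Key Lemmas

For $\eta\ge0$, let $N_c(\eta)$ be the largest size of a prefix-free set of strings of cost at most $\eta$, the null string being allowed. The first lemma is the standard information-spectrum argument [9], [1].

**Lemma 3.1.** For $\eta\ge c_{\max}$, some code satisfies
$$\varepsilon_n(\varphi_n,\eta)\le\Pr\{\imath_n>\ln N_c(\eta-c_{\max})\},$$
and every code satisfies
$$\varepsilon_n(\varphi_n,\eta)\ge\Pr\{\imath_n\ge\ln N_c(\eta)+\ln n\}-1/n .$$

*Proof.* Let $\mathcal W$ attain $N_c(\eta-c_{\max})$. At most $|\mathcal W|$ source sequences have probability at least $1/|\mathcal W|$. Give them distinct codewords $w1$ with $w\in\mathcal W$. Give the others the codewords $w_021,w_0221,\dots$ for one fixed $w_0\in\mathcal W$. This proves the first bound.

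Under any code, at most $N_c(\eta)$ sequences avoid overflow. Those among them of probability at most $1/(nN_c(\eta))$ have total probability at most $1/n$. ∎

The next lemma bounds $N_c$ from below for all $c$ at once.

**Lemma 3.2.** Let $0<\gamma<1$, and let $\chi$ be continuous on $[0,1]$ and positive on $\Lambda$. Let $\Psi(\lambda,s)$ be a $C^2$ function on $[0,1]\times[1,\infty)$ with $W=-\partial_\lambda^2\Psi>0$. Assume the following.

(i) $W^{-1/2}$ is Lipschitz in $\lambda$, uniformly in $s$.

(ii) $s^{1-\gamma}\partial_s\Psi\to\gamma\chi$ uniformly as $s\to\infty$.

(iii) For some $\delta>0$, all large $s$, and all $(A,\lambda)$ with $Z_A(\lambda)\le1+\delta$,
$$(1+\delta)\frac{\alpha V_A(\lambda)}{2W(\lambda,s)}\le Z_A(\lambda)-1+\alpha\gamma s^{\gamma-1}\chi(\lambda)\mu_A(\lambda).$$

Then, as $S\to\infty$, uniformly over $c\in\mathcal C$ and bounded $x\in\mathbb R^2$,
$$\ln N_c(S+S^\gamma x)\ge\alpha S+\alpha S^\gamma\min_{0\le\lambda\le1}\{\langle\lambda,x\rangle-\chi(\lambda)\}-o(S^\gamma).\tag{4}$$

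*Proof.* By decreasing $\delta$, we may assume that $\chi(\lambda)\ge\chi_0>0$ whenever $Z_A(\lambda)\le1+\delta$ for some $A$. Fix $\zeta\in(0,1)$ with $1+\zeta\le(1-\zeta)(1+\delta)$. Choose $\tau>0$ so that $\chi$ varies by at most $\zeta\chi_0/2$ on intervals of length $\tau$.

We take a constant $M$ large, and then a constant $s_0$ large. For $\eta\ge0$, put $s(\eta)=s_0+\min_j\eta_j$ and
$$f(\eta)=\min_{0\le\lambda\le1}\left\{\langle\lambda,\eta\rangle+\tfrac M2\lambda^2-\Psi(\lambda,s(\eta))\right\},\qquad G=e^{\alpha f}.\tag{5}$$
We claim that
$$\sum_uG(\eta-A(u))\ge G(\eta)\qquad(\eta\ge c_{\max},\ A\in\mathcal A).\tag{6}$$

Let $\lambda$ attain (5), and set $s=s(\eta)$, $p=W(\lambda,s)+M$ and $\Delta_u=s-s(\eta-A(u))$. If $\eta_j$ is the smaller component of $\eta$, then $A_j(u)\le\Delta_u\le c_{\max}$.

Define $B$ by $B(0)=B'(0)=0$ and $B''(t)=W(\lambda+t,s)+M$, for $\lambda+t\in[0,1]$. By the optimality of $\lambda$ and (ii), the expression minimized in $f(\eta-A(u))$, evaluated at $\lambda+t$, is at least
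$$f(\eta)-\langle\lambda,A(u)\rangle+[B(t)-td(u)]+\Delta_u\gamma s^{\gamma-1}\bigl(\chi(\lambda+t)+o(1)\bigr),$$
where $o(1)$ is uniform as $s_0\to\infty$.

By (i), $(W+M)^{-1/2}$ has a Lipschitz constant independent of $M$. On the range $|t|\le2c_{\max}/p$, its relative change is therefore $O(M^{-1/2})$. For large $M$, this gives $B''\ge p/(1+\zeta)$ on that range, and hence $|B'|\ge c_{\max}\ge|d(u)|$ outside it. So the bracket is minimized within the range and is at least $-(1+\zeta)d(u)^2/(2p)$. For $|t|>\tau$, the bracket is also at least $M\tau^2/2-c_{\max}\ge1$.

Treating $|t|\le\tau$ and $|t|>\tau$ separately, we obtain for large $s_0$
$$f(\eta-A(u))\ge f(\eta)-\langle\lambda,A(u)\rangle-\frac{(1+\zeta)d(u)^2}{2p}+\Delta_u\gamma s^{\gamma-1}(\chi(\lambda)-\zeta\chi_0).$$
Since $e^z\ge1+z$,
$$\sum_u\frac{G(\eta-A(u))}{G(\eta)}\ge Z_A-\frac{(1+\zeta)\alpha V_A}{2p}+\alpha\gamma s^{\gamma-1}(\chi-\zeta\chi_0)\sum_uQ(u)\Delta_u ,$$
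with all functions evaluated at $\lambda$. If $Z_A>1+\delta$, the right side exceeds $1$, because its last two terms are $O(1/M)$ and $O(s_0^{\gamma-1})$. Otherwise it is at least
$$1+(1-\zeta)\left[Z_A-1+\alpha\gamma s^{\gamma-1}\chi\mu_A-(1+\delta)\frac{\alpha V_A}{2W}\right]\ge1$$
by (iii). This proves (6).

Now start from the null string, and replace a string $w$ by its $K$ children whenever $\eta-c(w)\ge c_{\max}$. The process ends in a prefix-free set of strings of cost at most $\eta$. By (6), the sum of $G(\eta-c(w))$ over this set is at least $G(\eta)$.

Each final vector $\eta-c(w)$ has a component below $c_{\max}$. Taking $\lambda\in\{0,1\}$ in (5) shows that $G$ is bounded by a constant $C$ at all such vectors. Hence $N_c(\eta)\ge G(\eta)/C$. Finally, (ii) gives $\Psi=s^\gamma\chi+o(s^\gamma)$ uniformly, and (4) follows. ∎

**Corollary 3.1.** If $\chi''$ is negative and Lipschitz on $[0,1]$, and $-\chi\chi''>D$ on $\Lambda$, then (4) holds with $\gamma=1/2$.

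*Proof.* Take $\Psi=\sqrt s\,\chi$. Positivity on $\Lambda$, (i) and (ii) are immediate. We have $V_A<\chi|\chi''|\mu_A$ wherever $Z_A=1$. By compactness, for small $\delta$ we have $(1+\delta)V_A\le\chi|\chi''|\mu_A$ wherever $Z_A\le1+\delta$. This implies (iii). ∎

For the converses, call $G:[-c_{\max},\infty)^2\to(0,\infty)$ a *Kraft function* if $\inf_{\eta\ge0}G(\eta)>0$ and every $\eta\ge0$ admits a table $A_\eta\in\mathcal A$ of capacity $\alpha$ with
$$\sum_uG(\eta-A_\eta(u))\le G(\eta).\tag{7}$$

**Lemma 3.3.** Let $G$ be a Kraft function, $C=1/\inf_{\eta\ge0}G(\eta)$, and $\eta\ge0$. Suppose that tables have been assigned to all strings shorter than $\ell$. The assignment can be continued through finitely many further levels, using tables of capacity $\alpha$, so that every completion $c$ satisfies
$$N_c(\eta)\le K^\ell\,(1+CG(\eta)).$$

*Proof.* Put $\eta(w)=\eta$ for each $w$ of length $\ell$. Recursively, when $\eta(v)\ge0$, assign $A_{\eta(v)}$ to $v$ and put $\eta(vu)=\eta(v)-A_{\eta(v)}(u)$. This stops after finitely many levels. Fill the remaining places in these levels with any table of capacity $\alpha$.

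Every extension $v$ of $w$ with $c(v)\le\eta$ has $\eta(v)\ge0$. By (7), the sum of $G(\eta(v))$ over a prefix-free set of such extensions is at most $G(\eta)$. That set therefore has at most $CG(\eta)$ elements. There are $K^\ell$ choices of $w$ and fewer than $K^\ell$ shorter strings. ∎

## IV. Infimum of $\varepsilon$-Achievable Threshold

To first order, the formula of [1] remains valid. Let $F(R)=\limsup_n\Pr\{\imath_n\ge\alpha nR\}$.

**Theorem 4.1.** For every general source and $0\le\varepsilon<1$,
$$\max_{c\in\mathcal C}R_c(\varepsilon|\mathbf X)=\inf\{R:F(R)\le\varepsilon\}.$$

*Proof.* (Direct Part) Apply Corollary 3.1 to a large multiple of $1+\lambda(1-\lambda)$. It gives $\ln N_c(S)\ge\alpha S-O(\sqrt S)$. By Lemma 3.1, every $R$ above the infimum is achievable.

(Converse Part) Use one table with a weight $\lambda$ after every history. Every prefix-free set then satisfies $\sum_w e^{-\alpha\langle\lambda,c(w)\rangle}\le1$, so $N_c(S)\le e^{\alpha S}$. By Lemma 3.1, no $R$ below the infimum is achievable. ∎

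## V. Region of $(\varepsilon,a)$-Achievable Thresholds

We first define the new term. If $D=0$ almost everywhere on $J$, which includes the case $|J|=0$, put $\psi=0$. Otherwise let $\psi$ be the continuous function on $J$, positive in the interior, that solves
$$-\psi\psi''=D,\qquad\psi(\lambda_-)=\psi(\lambda_+)=0,$$
in the sense that
$$\psi(\lambda)=\int_J\Gamma(\lambda,t)\frac{D(t)}{\psi(t)}\,dt,\qquad \Gamma(\lambda,t)=\frac{(\min\{\lambda,t\}-\lambda_-)(\lambda_+-\max\{\lambda,t\})}{|J|}.\tag{8}$$
Note that $\Gamma(\lambda,t)\le\operatorname{dist}(t,\partial J)$.

**Lemma 5.1.** Let $|J|>0$. The function $\psi$ exists, is unique and is concave. It is a uniform limit of positive functions $\psi_k$ such that $\psi_k''$ is Lipschitz and $-\psi_k\psi_k''>D$ everywhere on $J$.

*Proof.* The Lipschitz functions $D_k(\lambda)=1/k+\max_t\{D(t)-k|\lambda-t|\}$ decrease to $D$. The map $g\mapsto1/k+\int\Gamma D_k/g$ is continuous and sends $\{g\in C(J):g\ge1/k\}$ into a compact subset of itself. Schauder's theorem gives a fixed point $\psi_k$, and $-\psi_k\psi_k''=D_k$.

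On a component of $\{\psi_{k+1}>\psi_k\}$, the difference $\psi_{k+1}-\psi_k$ would be convex and would vanish at both ends, which is impossible. The same comparison proves uniqueness in (8). Hence $\psi_k$ decreases to a concave limit $\psi_\infty\ge0$.

If $\psi_\infty=0$, the convergence is uniform by concavity. Then $\int\Gamma D_k\le(\max\psi_k)^2\to0$, so $D=0$ almost everywhere.

Otherwise $\psi_\infty(t)$ is at least a positive multiple of $\operatorname{dist}(t,\partial J)$. Dominated convergence gives uniform convergence and (8) for $\psi_\infty$. In particular, $D$ does not vanish almost everywhere. ∎

As in [1], put
$$F_a(y)=\limsup_{n\to\infty}\Pr\{\imath_n\ge\alpha(na+\sqrt n\,y)\},\qquad L_0=\inf\{y:F_a(y)\le\varepsilon\}\in[-\infty,\infty].$$
Thus $L_0$ is the second-order threshold for one cost of capacity $\alpha$.

**Theorem 5.1.** For every general source, $0\le\varepsilon<1$ and $a>0$,
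$$\mathcal L(\varepsilon,a|\mathbf X)=\{L\in\mathbb R^2:\ \langle\lambda,L\rangle\ge L_0+\sqrt a\,\psi(\lambda)\ \text{ for all }\lambda\in J\}.$$
This region equals $\mathcal L_{c^*}(\varepsilon,a|\mathbf X)$ for some $c^*\in\mathcal C$ whose conditional cost capacity is $\alpha$ after every history.

*Proof.* Write $m(L)=\min_{\lambda\in J}\{\langle\lambda,L\rangle-\sqrt a\,\psi(\lambda)\}$.

(Direct Part) If $|J|>0$, continue $\psi_k$ beyond each end of $J$ by its quadratic Taylor polynomial, and subtract $\Omega\operatorname{dist}(\lambda,J)^3$ with $\Omega>0$. Call the result $\chi$. If $|J|=0$, take $\chi=1/k-\Omega(\lambda-\lambda_-)^2$ with $\Omega$ large. Corollary 3.1 applies in both cases.

As $\Omega\to\infty$, the minimum in (4) tends to the minimum over $J$. Letting $k\to\infty$ afterwards, with $S=na$, we get
$$\ln N_c(na+\sqrt nL-c_{\max})\ge\alpha na+\alpha\sqrt n\,(m(L)-o(1)).$$
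By Lemma 3.1, every $L$ with $m(L)>L_0$ is achievable for every $c$. Taking closures gives one inclusion.

(Converse Part) We construct Kraft functions and then $c^*$.

*Step 1: approximation of $\psi$.* Fix $\zeta\in(0,1)$. Let $E$ be a compact subset of $\{D>0\}\cap\operatorname{int}J$ such that the restriction of $D$ to $E$ is continuous. Put $q=D/\psi$ on $E$, and
$$\chi(\lambda)=(1-\zeta)\int_E\Gamma(\lambda,t)q(t)\,dt\le(1-\zeta)\psi(\lambda).$$
If $\psi=0$, take $E=\emptyset$ and $\chi=0$. Otherwise the integrand in (8) is bounded, so Lusin's theorem lets us make $\max(\psi-\chi)$ arbitrarily small by the choice of $E$ and $\zeta$.

We have $\chi''=-(1-\zeta)q\mathbf 1_E$ almost everywhere, and $q$ is positive and uniformly continuous on $E$. Hence there is $\tau>0$ such that, for $\lambda\in E$ and $|t|\le\tau$, we have $\lambda+t\in J$ and
$$\chi(\lambda+t)\ge\chi(\lambda)+\chi'(\lambda)t-q(\lambda)t^2/2.\tag{9}$$

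*Step 2: a Kraft function.* For a large constant $s_0$, put $r=\sqrt{s_0+\eta_1}$ and
$$f(\eta)=\min_{\lambda\in J}\{\langle\lambda,\eta\rangle-r\chi(\lambda)\},\qquad G=e^{\alpha f}.$$
Since $\chi$ is Lipschitz and $\chi(\lambda_-)=0$, we have $\chi(\lambda)\le C\lambda$ for a constant $C$. Thus, for $\eta\ge0$,
$$\langle\lambda,\eta\rangle-r\chi(\lambda)\ge\lambda(\eta_1-Cr),\tag{10}$$
which is bounded below.

The function being minimized is affine on each component of $J\setminus E$. So it has a minimizer $\lambda\in E\cup\{\lambda_-,\lambda_+\}$. If $\lambda=\lambda_\pm$, then $\chi(\lambda)=0$, and any table $A$ with weight $\lambda$ satisfies $f(\eta-A(u))\le f(\eta)-\langle\lambda,A(u)\rangle$. This gives (7).

If $\lambda\in E$, then $\eta_1-\eta_2=r\chi'(\lambda)$. Choose $A$ attaining (3). Evaluate the expression defining $f(\eta-A(u))$ at $\lambda+d(u)/(rq(\lambda))$. By (9),
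$$f(\eta-A(u))\le f(\eta)-\langle\lambda,A(u)\rangle+\frac1{2r}\left(A_1(u)\chi(\lambda)-\frac{d(u)^2}{q(\lambda)}\right)+O(r^{-2}),$$
uniformly on $E$. Using (2) and $V_A/q=\mu_A\psi$, we find
$$\sum_u\frac{G(\eta-A(u))}{G(\eta)}\le1-\frac{\alpha\mu_A(\lambda)}{2r}(\psi(\lambda)-\chi(\lambda))+O(r^{-2}).$$
On $E$, the difference $\psi-\chi\ge\zeta\psi$ is bounded away from zero. So (7) holds for large $s_0$.

Consequently, for each $L$ and each $y>m(L)$, some Kraft function satisfies
$$\limsup_{n\to\infty}\frac{\ln G(na+\sqrt nL)-\alpha na}{\alpha\sqrt n}<y.\tag{11}$$

*Step 3: one cost function.* If $L_0=-\infty$, any cost function of constant capacity $\alpha$ will do. Otherwise, for each rational pair $L$ with $m(L)<L_0$, fix $y\in(m(L),L_0)$ and $G$ as in (11). Then $F_a(y)>\varepsilon$. List these pairs so that each occurs infinitely often, and treat one entry per stage.

At stage $i$, tables have been assigned to all strings shorter than some $\ell$. Choose $n\ge i$ such that
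$$\Pr\{\imath_n\ge\alpha(na+\sqrt ny)\}\ge F_a(y)-1/i$$
and
$$nK^\ell\bigl(1+CG(na+\sqrt nL)\bigr)\le e^{\alpha(na+\sqrt ny)},$$
with $C$ as in Lemma 3.3. This is possible by (11). Continue the assignment by that lemma, through at least one level.

For the resulting function $c^*$, Lemma 3.1 shows that every code at this block length has $\varepsilon_n(\varphi_n,na+\sqrt nL)\ge F_a(y)-2/i$. Thus no listed pair is achievable for $c^*$.

Every $L$ with $m(L)<L_0$ lies below a listed pair, so it is not achievable either. Since $\{L:m(L)\ge L_0\}$ is closed, the theorem follows. ∎

**Remark 5.1.** If $A_1=A_2$ for all tables, then $J=[0,1]$ and $D=0$. The region becomes $\min(L_1,L_2)\ge L_0$, which is the second-order theorem of [1].

The central limit theorem evaluates $L_0$ for i.i.d. sources.

**Corollary 5.1.** For an i.i.d. source with $0<\sigma^2<\infty$, and $0<\varepsilon<1$, the least $y$ with $(y,y)\in\mathcal L(\varepsilon,H/\alpha|\mathbf X)$ is
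$$\frac{\sigma}{\alpha}\Phi^{-1}(1-\varepsilon)+\sqrt{\frac H\alpha}\,\max_J\psi .$$
The second term is positive exactly when $\{D>0\}$ has positive Lebesgue measure.

**Remark 5.2.** Let $K=2$ and $0<b<1$. For $t\in[0,1]$, consider the table
$$A^t(1)=(1+b(1-t),\ 1-bt),\qquad A^t(2)=(1-b(1-t),\ 1+bt).\tag{12}$$
All these tables have capacity $\alpha=\ln2$, and $Z_{A^t}(\lambda)=\cosh(\alpha b(\lambda-t))$. For $\mathcal A=\{A^t:0\le t\le1\}$ we get $D=b^2$ and
$$\psi(\lambda)=b\,\Phi'(\Phi^{-1}(\lambda)),\qquad\max\psi=b/\sqrt{2\pi}.$$
The factor $1/\sqrt{2\pi}$ is Cover's constant for binary prediction [10].

The loss also occurs when a cost of the type in [1] is paired with the length.

**Corollary 5.2.** Let $K=3$, $\ln2<\alpha<\ln3$ and $\beta>\alpha$. There is a compact set $\mathcal A$ with $\max\psi>0$ in which every table satisfies
$$\sum_ue^{-\beta A_1(u)}=1,\qquad A_2\equiv1,\qquad\alpha(A)=\alpha .$$

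*Proof.* The distributions $Q$ on $\mathcal U$ of entropy $\alpha$ form a smooth closed curve in the interior of the simplex. For each of them, the function $g(p)=p\alpha+\ln\sum_uQ(u)^p$ is strictly convex, with $g(1)=\alpha$ and $g'(1)=0$. So $g(p)=\beta$ has a unique root $p=p(Q)>1$, which is continuous in $Q$. Define
$$A_1(u)=-\frac1\beta\ln\frac{Q(u)^p}{\sum_vQ(v)^p},\qquad A_2(u)=1,\qquad\lambda=\frac\beta{\alpha p}.$$
Here $\lambda<1$ because $g(p)<p\alpha$. Substitution gives $e^{-\alpha\langle\lambda,A(u)\rangle}=Q(u)$ and $\mathbb E_QA_1=1$. Hence $Z_A(\lambda)=1$ and $Z_A'(\lambda)=0$, so $A$ has capacity $\alpha$ and weight $\lambda$. Also $D(\lambda)>0$, since $Q$ is not uniform.

If $p(Q)$ were constant, then $\sum_uQ(u)^p$ would be constant on the curve. At a point with three distinct coordinates, Lagrange multipliers would give $pQ(u)^{p-1}=k_1+k_2\ln Q(u)$ for all three $u$. This contradicts the strict convexity of $z\mapsto pe^{(p-1)z}$. The weights therefore fill an interval of positive length. ∎

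Dependence on the preceding symbols is necessary for the loss.

**Theorem 5.2.** Suppose that $c\in\mathcal C$ and $c(\cdot|w)$ depends only on the length of $w$. Then $(y,y)\in\mathcal L_c(\varepsilon,a|\mathbf X)$ for every real $y\ge L_0$.

*Proof.* For the table $A$ at position $i$, let $\lambda$ minimize $Z_A$, and put $Q_i(u)=e^{-\alpha\langle\lambda,A(u)\rangle}/Z_A(\lambda)$. The optimality of $\lambda$ gives $\langle\lambda,\mathbb E_{Q_i}A\rangle=\max_j\mathbb E_{Q_i}A_j$. Hence the entropy of $Q_i$ satisfies $H(Q_i)\ge\alpha\max_j\mathbb E_{Q_i}A_j$.

Let $l$ be the largest integer with $\sum_{i\le l}H(Q_i)\le\alpha S$, so that $l\le S/c_{\min}$. Draw $U^l$ from $Q_1\times\dots\times Q_l$. Its two costs have means at most $S$, and its self-information has mean at least $\alpha S-\ln K$.

These three quantities form a sum of independent, uniformly bounded vectors. Center this sum and divide by $\sqrt S$. By Lindeberg's theorem, every sequence $S\to\infty$ has a subsequence with a centered, possibly degenerate, Gaussian limit. So for each $\zeta>0$, all three quantities lie within $\zeta\sqrt S$ of their means with probability bounded away from zero, for large $S$.

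Counting the strings in this event gives $\ln N_c(S+\zeta\sqrt S)\ge\alpha S-\zeta\sqrt S-O(1)$. Thus $\ln N_c(S)\ge\alpha S-o(\sqrt S)$, and Lemma 3.1 applies. ∎

## VI. Third-Order Thresholds for Finitely Many Tables

Let $\mathcal A$ be finite. A table with $d\not\equiv0$ has at most one weight, since $Z_A$ is strictly convex. Hence $\{D>0\}$ is finite and $\psi=0$.

Let $\lambda_1<\dots<\lambda_k$ be the points of $\{D>0\}$ in the interior of $J$, and put $\lambda_0=\lambda_-$ and $\lambda_{k+1}=\lambda_+$. Let $\theta$ be continuous on $J$, zero at $\lambda_\pm$ and affine between consecutive points $\lambda_i$. We require its slope to drop at $\lambda_i$ by an amount $\omega_i>0$ with
$$\theta(\lambda_i)\,\omega_i^2=\frac{3\pi^2D(\lambda_i)}{2\alpha},\qquad1\le i\le k.\tag{13}$$
If $k=0$, then $\theta=0$. In general, (13) is the stationarity condition of
$$\frac12\int_J(\theta')^2-2\sum_{i=1}^k\sqrt{\frac{3\pi^2D(\lambda_i)\theta(\lambda_i)}{2\alpha}} .$$
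This is a coercive, strictly convex function of the values $\theta(\lambda_i)\ge0$. Its minimizer has all these values positive, because the square root has infinite slope at zero. So $\theta$ exists and is unique.

**Definition 6.1.** For an i.i.d. source, and $S_n$ as in (1), let $\mathcal T_c$ be the closure of the set of $T\in\mathbb R^2$ for which some codes satisfy $\varepsilon_n(\varphi_n,S_n+n^{1/3}T)\le\varepsilon$ for all large $n$.

**Theorem 6.1.** Let $\mathcal A$ be finite and $0<\varepsilon<1$. For an i.i.d. source whose self-information has positive variance and a finite third moment,
$$\bigcap_{c\in\mathcal C}\mathcal T_c=\{T\in\mathbb R^2:\ \langle\lambda,T\rangle\ge(H/\alpha)^{1/3}\theta(\lambda)\ \text{ for all }\lambda\in J\}.$$
This region equals $\mathcal T_{c^*}$ for some $c^*\in\mathcal C$ of constant conditional cost capacity $\alpha$.

*Proof.* Now write $m(T)=\min_{\lambda\in J}\{\langle\lambda,T\rangle-(H/\alpha)^{1/3}\theta(\lambda)\}$. By the Berry–Esseen theorem, there is $C_\varepsilon>0$ such that, for each fixed $z$,
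$$\Pr\{\imath_n\ge\alpha S_n+zn^{1/3}\}=\varepsilon-(C_\varepsilon z+o(1))\,n^{-1/6}.\tag{14}$$

(Direct Part) Continue $\theta$ affinely beyond $J$, by zero if $k=0$. For $\zeta>0$ and large $\Omega$, put
$$\chi(\lambda)=\theta(\lambda)+\zeta-\Omega\operatorname{dist}(\lambda,J)=\xi(\lambda)-\frac12\sum_{i=0}^{k+1}\omega_i|\lambda-\lambda_i|,$$
where $\xi$ is affine and $\omega_0=\omega_{k+1}=\Omega$. By (13), we can choose $\kappa>1/\alpha$ with
$$\chi(\lambda_i)\,\omega_i^2>\tfrac32\pi^2\kappa D(\lambda_i),\qquad0\le i\le k+1.\tag{15}$$

Let $r=s^{1/3}$, $\rho_i=\pi\kappa/(r\omega_i)$ and $g(z)=\int_0^z\arctan v\,dv$. Define
$$\Psi(\lambda,s)=r\,\xi(\lambda)-\kappa\sum_{i=0}^{k+1}g\!\left(\frac{\lambda-\lambda_i}{\rho_i}\right),\qquad\text{so that}\quad W=\sum_{i=0}^{k+1}\frac{\kappa}{(\lambda-\lambda_i)^2+\rho_i^2}.$$
We check Lemma 3.2 with $\gamma=1/3$. Condition (i) follows from $|\partial_\lambda W|\le2\kappa^{-1/2}W^{3/2}$. Condition (ii) holds because
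$$\partial_r\Psi=\xi(\lambda)-\sum_i\frac{\omega_i}{\pi}(\lambda-\lambda_i)\arctan\frac{\lambda-\lambda_i}{\rho_i}$$
converges uniformly to $\chi$.

For (iii), recall that $\mathcal A$ is finite. For small $\delta$, the condition $Z_A(\lambda)\le1+\delta$ therefore forces $A$ to have a weight close to $\lambda$. In particular $\chi(\lambda)>0$, so (iii) holds if $d\equiv0$.

Otherwise the weight is some $\lambda_i$, and $t=\lambda-\lambda_i\to0$ as $\delta\to0$. Since $\lambda_i$ minimizes $Z_A$,
$$Z_A(\lambda)-1\ge(1-o(1))\,\alpha^2V_A(\lambda)t^2/2 .$$
Keeping only the $i$th term of $W$ gives
$$\frac{\alpha V_A}{2W}\le\frac{\alpha V_At^2}{2\kappa}+\frac{\alpha\pi^2\kappa V_A}{2r^2\omega_i^2}.$$
For small $\delta$, the first term is at most $(Z_A-1)/(1+\delta)$, because $\kappa\alpha>1$. The second is at most $\alpha\chi\mu_A/(3r^2(1+\delta))$, by (15) and continuity. This is (iii).

Apply (4) with $S=S_n$. Letting $\Omega\to\infty$ and then $\zeta\to0$, we obtain
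$$\ln N_c(S_n+n^{1/3}T-c_{\max})\ge\alpha S_n+\alpha n^{1/3}(m(T)-o(1)).$$
By Lemma 3.1 and (14), $T\in\mathcal T_c$ whenever $m(T)>0$. By closure, the same holds whenever $m(T)\ge0$.

(Converse Part) Fix $\zeta\in(0,1)$, and now let $\chi=(1-\zeta)\theta$. For $1\le i\le k$, let $y_i$ be the mean of the two slopes of $\chi$ at $\lambda_i$, and put
$$h_i(y)=\cos\left(\pi\min\left\{\frac{|y-y_i|}{\omega_i},\ \frac{2-\zeta}4\right\}\right).$$
Put $h_0=h_{k+1}=1$. All these functions lie between a positive constant and $1$. With $r=(s_0+\eta_1)^{1/3}$ and $y=(\eta_1-\eta_2)/r$, define
$$G_i(\eta)=h_i(y)\,e^{\alpha(\langle\lambda_i,\eta\rangle-r\chi(\lambda_i))},\qquad G=\min_{0\le i\le k+1}G_i .$$
As in (10), $G$ is bounded away from zero on $\eta\ge0$.

Let $i$ attain the minimum at $\eta$. To prove (7), it suffices to find a table $A$ of capacity $\alpha$ with $\sum_uG_i(\eta-A(u))\le G_i(\eta)$. For $i\in\{0,k+1\}$, any table with weight $\lambda_i$ gives equality.

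For $1\le i\le k$, the inequalities $G_i\le G_{i\pm1}$ give
$$\chi'(\lambda_i+)-O(1/r)\le y\le\chi'(\lambda_i-)+O(1/r),$$
that is, $|y-y_i|\le(1-\zeta)\omega_i/2+O(1/r)$. Choose $A$ attaining $D(\lambda_i)$. Replacing $\eta$ by $\eta-A(u)$ lowers $r$ by $A_1(u)/(3r^2)+O(r^{-5})$ and changes $y$ to $y-d(u)/r+O(r^{-3})$.

For large $s_0$, all these values of $y$ lie in the interval where $h_i''=-(\pi/\omega_i)^2h_i$. Taylor expansion, (2) and (13) yield
$$\sum_u\frac{G_i(\eta-A(u))}{G_i(\eta)}=1+\frac{\alpha\mu_A\chi(\lambda_i)}{3r^2}-\frac{\pi^2V_A}{2\omega_i^2r^2}+O(r^{-3})=1-\frac{\zeta\alpha\mu_A\theta(\lambda_i)}{3r^2}+O(r^{-3}).$$
So $G$ is a Kraft function when $s_0$ is large.

Suppose that $m(T)<0$. The minimum defining $m(T)$ is attained at some $\lambda_i$. For small $\zeta$, there is therefore $z>0$ with
$$\ln G(S_n+n^{1/3}T)\le\alpha S_n-2zn^{1/3}$$
for all large $n$.

Build $c^*$ in stages as in Step 3 of Theorem 5.1, visiting each rational $T$ with $m(T)<0$ infinitely often. At each visit choose $n$ so large that Lemmas 3.1 and 3.3 and (14) give, for every code,
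$$\varepsilon_n(\varphi_n,S_n+n^{1/3}T)\ge\Pr\{\imath_n\ge\alpha S_n-zn^{1/3}\}-1/n>\varepsilon .$$
Every $T$ with $m(T)<0$ lies below a rational pair with the same property. Hence $\mathcal T_{c^*}\subseteq\{T:m(T)\ge0\}$. ∎

**Remark 6.1.** Let $\mathcal A$ consist of the binary table $A\equiv(1,1)$ and the table $A^{1/2}$ of (12). Then $J=[0,1]$, $k=1$, $D(1/2)=b^2$ and $\omega_1=4\theta(1/2)$. The worst-case common threshold is
$$S_n+\left(\frac{3\pi^2b^2H}{32(\ln2)^2}\right)^{1/3}n^{1/3}+o(n^{1/3}).$$

## VII. Conclusion

With one bounded conditional cost, a constant conditional cost capacity determines the overflow threshold up to the second order. With two costs, the capacity still gives the worst-case first-order threshold, but memory can cause a further loss. We have determined the worst-case second-order region for every compact set of positive tables and every general source. For finite sets of tables and i.i.d. sources under a moment condition, we have also determined the region on the scale $n^{1/3}$.

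Three or more costs remain open. The weights then range over a simplex, and our converses use the fact that they lie on a line. Also open is the order of the loss when $\{D>0\}$ is infinite but has measure zero.
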